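# What a Stability Certificate Can Hide: Sharp Sobolev Thresholds for Stable-by-Design Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural ODEs that are stable by design come with a known region of attraction, but they are fitted with integral losses. We determine in which Sobolev norms $W^{s,p}$ an accurate fit makes this certificate informative about the true system. We work on a bounded open subset of $\mathbb R^n$, with $n\ge2$, $s\ge0$ and $1\le p<\infty$, and call $(s,p)$ subcritical if $sp<n-1$, or if $sp=n-1$ and $p>1$. We prove that globally exponentially stable vector fields are dense among all vector fields if and only if $(s,p)$ is subcritical and $s\le1$. Thus, for $n\ge3$, every smooth system, however multistable or chaotic, is an $H^1$ limit of globally stable ones. For subcritical pairs with $s>1$, a smooth system with finitely many equilibria is still such a limit if the union of its minimal sets has upper box dimension below $n-(s-1)p$, and this bound cannot be raised. Accurate models are guaranteed to respect competing trapping regions exactly when $(s,p)$ is not subcritical. Finally, on any finite horizon, models that certify the entire data domain can make the trajectory loss arbitrarily small for every smooth system.

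## I. Introduction

A model of an unknown system
$$
\dot x=f(x),\qquad x\in\mathbb R^n, \tag{1}
$$
is often fitted in order to find out which initial states return to an operating point, taken here to be the origin. These states form the region of attraction (ROA). Harting, Johansson, Tarbouriech and Barreau [1] introduced neural ODEs whose ROA is, by construction, a sublevel set of a learned Lyapunov function. After training, that set serves as an estimate of the ROA of (1).

The certificate, however, is a statement about the model. Its only link to (1) is a small training error, which is an average over the state space. This paper asks which average errors are strong enough to transfer the certificate.

### A. Related Works

Projection layers that enforce a Lyapunov inequality were proposed in [2], and invertible networks supply nonconvex Lyapunov functions for them [3]. Approximation theorems for such models and their certificates appear in [1], [4], [5]. In [4] it is also stressed that approximating a Lyapunov function in $L^p$, or uniformly, need not preserve its decrease. The topology of the space of stable vector fields is studied in [6]. These results concern systems that are already known to be stable.

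For uniformly small errors, the transfer is classical: trapping regions persist, as do invariant sets with nontrivial Conley index [7]. Robust data-driven methods such as [8] accordingly use pointwise error bounds. Training usually controls only an integral of the error, possibly together with its derivatives [9]. Sobolev perturbations are known to create complicated dynamics generically for homeomorphisms [10]. Here we need the opposite effect, namely the removal of every recurrent orbit other than the origin. We are not aware of earlier density results for stable fields in these norms.

The proofs borrow several ideas. Cutoffs around curves come from capacity theory [11]. Disjoint cross-sections and mirror-symmetric plugs are due to Wilson [12]. Lemma 2 is related to the compression theorem [13] and to Morse cancellation [14], and it begins with a classical construction of time functions [15]. Lemma 4 is a Rokhlin-type marker lemma, proved like the probabilistic bound for dominating sets [16]. Lemma 6 adapts the Lagrangian estimates of Crippa and De Lellis [17]. The forbidden-word criterion in Section V is a case of Miller's [18].

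### B. Contributions

**Approximation of unstable systems:** In subcritical norms with $s\le1$, globally exponentially stable fields approximate every vector field. For subcritical $s>1$, they approximate smooth fields with finitely many equilibria and sufficiently low-dimensional recurrence (Theorem 2).

**Matching obstructions:** In all remaining norms, accurate models respect competing trapping regions (Theorem 3). This threshold lies one dimension below the Sobolev embedding into continuous functions. For $s>1$ and $n\ge3$, we also construct horseshoes that no small perturbation removes, with dimension arbitrarily close to the bound in Theorem 2 (Theorem 4). Together these results classify the Sobolev scale (Theorem 1).

**Consequences for learning:** With a finite horizon, the objective of [1] has infimum zero over models that certify the whole data domain (Corollary 1). A Lipschitz bound restores the guarantee of Theorem 3 for $L^p$ errors, with an optimal exponent.

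### C. Organization

Section II gives the setting and Section III the classification. Section IV proves the approximation theorem, and Section V proves the obstructions. Section VI treats the learning objective, and Section VII concludes. Two lemmas are proved in the Appendix.

### D. Notation

Throughout, $n\ge2$, $d\triangleq n-1$, $s\ge0$, $1\le p<\infty$, and $\Omega\subset\mathbb R^n$ is nonempty, bounded and open. Smooth means $C^\infty$. Open balls are denoted $B_r(x)$, or $B_r$ if $x=0$. The flows of $f$ and $\hat f$ are $\pi$ and $\hat\pi$.

A *full orbit* is a trajectory defined for all real times; equilibria are included. A *minimal set* is a nonempty compact invariant set with no proper subset of the same kind. A *cutoff for* a compact set $\Gamma$ is a function in $C_c^\infty(\mathbb R^n,[0,1])$ that equals $1$ near $\Gamma$. We fix a smooth $\beta:\mathbb R^d\to[0,1]$ supported in $B_2$ and equal to $1$ on $\overline B_1$. Positive constants $c,C$ may change between occurrences.

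## II. Preliminaries and Problem Formulation

### A. Preliminaries

*Stable-by-design models.* A *model* is a locally Lipschitz vector field $\hat f$ on $\mathbb R^n$. We write $\widehat{\mathcal R}$ for the set of points whose trajectories under $\hat f$ converge to the origin.

Let $\mathcal V_0$ consist of the smooth functions $V:\mathbb R^n\to\mathbb R$ that equal $\|x\|^2$ near the origin and outside a compact set, and have no critical point except the origin. Such a function attains its minimum, necessarily at the origin alone. By compactness,
$$
c\|x\|^2\le V(x)\le C\|x\|^2,\qquad \|\nabla V\|^2\ge cV. \tag{2}
$$
Let $\mathcal G$ consist of the smooth fields $\hat f$ that satisfy $\nabla V^\top\hat f\le-cV$ on $\mathbb R^n$ for some $V\in\mathcal V_0$ and $c>0$. By (2), they are globally exponentially stable.

The Zubov layer of [1] maps a field $\hat f_0$, a Lyapunov candidate $\widehat V$ and a positive definite function $\hat\omega$ to
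$$
\hat f_0-vv^\top\hat f_0-v\,\hat\omega\,(1-\widehat V^2),\qquad v\triangleq\nabla\widehat V/\|\nabla\widehat V\|, \tag{3}
$$
with $v(0)=0$. Its certified ROA is $\{\widehat V<1\}$.

Every $\hat f\in\mathcal G$ agrees on $\overline\Omega$ with a model of this form that certifies all of $\overline\Omega$. To see this, rescale $V$ to a function $\widehat V$ with $\widehat V\le1/2$ on $\overline\Omega$, and take
$$
\hat f_0=\hat f,\qquad \hat\omega=-v^\top\hat f/\max\{1-\widehat V^2,\,3/4\}. \tag{4}
$$

*Sobolev spaces.* We write $\|\cdot\|_{s,p}$ for the norm of $W^{s,p}(\mathbb R^n)$, using the Slobodeckij norm when $s$ is not an integer. The space $W^{s,p}(\Omega)$ consists of restrictions and carries the quotient norm. It is the usual space when $\Omega$ has Lipschitz boundary. We use three standard facts [19].

**(S1)** The space $C_c^\infty$ is dense, and $W^{s,p}$ is reflexive if $p>1$. Smooth multipliers and smooth coordinate changes act boundedly on functions supported in a fixed compact set.

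**(S2)** If $s=k+\vartheta$ with $k$ an integer and $0\le\vartheta<1$, then $\|h\|_{s,p}\le C\|h\|_{k,p}^{1-\vartheta}\|h\|_{k+1,p}^{\vartheta}$.

**(S3)** Let $h=\sum_{j\ge0}h_j$ be a Littlewood–Paley decomposition, and let $\mathcal Q_j$ be the grid of cubes of side $2^{-j}$. Then
$$
\sum_{Q\in\mathcal Q_j}\sup_Q\big(\|h_j\|+2^{-j}\|Dh_j\|\big)^p\le C2^{j(n-sp)}\|h\|_{s,p}^p. \tag{5}
$$
This combines $\|h_j\|_{L^p}\le C2^{-js}\|h\|_{s,p}$ with the Bernstein and Plancherel–Pólya inequalities. The series converges uniformly if $h$ is continuous and compactly supported.

*Generic fields.* By the Kupka–Smale theorem [20], a smooth field can be approximated in every $C^k$ norm on a compact set $K$ by smooth fields with finitely many zeros and countably many periodic orbits in $K$.

### B. Problem Formulation

A *trap* of a continuous field $f$ is a closed set $\mathcal N\subset\mathbb R^n\setminus\{0\}$ that is a smooth $n$-manifold with nonempty compact boundary in $\Omega$, along which $f$ points strictly inward. No trajectory of (1) that starts in a trap converges to the origin. Traps arise as sublevel sets of smooth Lyapunov functions of competing attractors. They may also be unbounded, as in the exterior of a repelling limit cycle.

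**Definition 1.** The norm of $W^{s,p}(\Omega)$ is *sound* if, for every smooth $f$ and every trap $\mathcal N$ of $f$, all models sufficiently close to $f$ in this norm satisfy $\widehat{\mathcal R}\cap\mathcal N=\emptyset$.

**Problem:** Determine which norms are sound. Determine also in which norms the certificate places no restriction on the true system, in the sense that $\mathcal G$ is dense.

## III. The Sobolev Thresholds

Call $(s,p)$ *subcritical* if $sp<n-1$, or if $sp=n-1$ and $p>1$. Otherwise call it *supercritical*.

**Theorem 1.** *Let $n\ge2$, $s\ge0$ and $1\le p<\infty$.*

1. *The class $\mathcal G$ is dense in $W^{s,p}(\Omega,\mathbb R^n)$ if and only if $(s,p)$ is subcritical and $s\le1$. In every other case, not even the class of all models with $\widehat{\mathcal R}\supset\Omega$ is dense.*
2. *The norm of $W^{s,p}(\Omega)$ is sound if and only if $(s,p)$ is supercritical.*

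For example, when $n\ge3$, a globally stable model can match both the values and the Jacobian of any smooth field in mean square. The norm $H^s=W^{s,2}$ is sound exactly when $s>(n-1)/2$.

The approximating fields have the form
$$
\hat f=\rho\,(f+w)-\eta\nabla V.
$$
The small field $w$ steers all recurrent orbits close to finitely many points. The factor $\rho\ge0$ stops the motion near these points and near finitely many arcs. We construct $V\in\mathcal V_0$ that decreases along whatever motion remains. Any $\eta>0$ then gives global stability.

## IV. Approximation by Globally Stable Fields

**Theorem 2.** *Let $(s,p)$ be subcritical and $f\in W^{s,p}(\Omega,\mathbb R^n)$. Suppose that one of the following holds:*

*(a) $s\le1$;*

*(b) $s>1$, the field $f$ is smooth near a compact neighborhood $K$ of $\overline\Omega$ and has finitely many zeros in $K$, and the union $\mathcal M$ of its minimal sets in $K$ has upper box dimension less than $n-(s-1)p$.*

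*Then $f$ lies in the closure of $\mathcal G$ in $W^{s,p}(\Omega,\mathbb R^n)$.*

Since $n-(s-1)p\ge2$ for subcritical pairs, case (b) includes all Morse–Smale systems.

### A. A Lyapunov Function Away From Finitely Many Arcs

We first show that stopping a flow near a curve is inexpensive.

**Lemma 1.** *Let $(s,p)$ be subcritical, let $F$ be a smooth field, and let $\Gamma$ be a finite union of points and compact smoothly embedded arcs. There are cutoffs $\chi$ for $\Gamma$, supported in any given neighborhood of $\Gamma$, with $\|\chi F\|_{s,p}$ arbitrarily small.*

*Proof.* For one arc or point, choose coordinates $(y,t)\in\mathbb R^d\times\mathbb R$ in which it is $\{0\}\times I$. Let $\zeta(t)$ be a cutoff for $I$ supported close to $I$. The estimate
$$
\|\beta(2^jy)\zeta(t)\|_{s,p}\le C2^{j(s-d/p)}
$$
is immediate for integer $s$ and follows from (S2) in general. This suffices if $sp<d$.

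If $sp=d$ and $p>1$, the sequence is bounded in a reflexive space and tends to zero in $L^p$. Hence it tends to zero weakly. By Mazur's lemma, convex combinations of its tails tend to zero in norm, and these are again cutoffs.

For a union, use $\chi_1+(1-\chi_1)\chi_2$, where $\chi_2$ is chosen for the field $(1-\chi_1)F$. ∎

The next lemma contains the global part of the argument.

**Lemma 2.** *Let $g$ be a smooth compactly supported field, and let $A\subset\mathbb R^n\setminus\{0\}$ be a compact set containing no full orbit of $g$. There are an integer $J$ and a procedure with $J$ rounds that has the following property. Round $j$ produces a finite union $\Gamma_j$ of compact arcs of orbits of $g$, after which any open set $E_j\supset\Gamma_j$ may be chosen. For all such choices, the procedure ends with a function $V\in\mathcal V_0$ such that*
$$
\nabla V^\top g<0\quad\text{on }A\setminus(E_1\cup\dots\cup E_J). \tag{6}
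$$

*Proof.* Let $\phi_t$ be the flow of $g$. Every forward orbit leaves $A$, since otherwise its limit set would contain a full orbit in $A$. For $x\in A$, choose $t_x>0$ and a smooth compactly supported $b\ge0$ with $b(x)>0$ and $\phi_{t_x}(\operatorname{supp}b)\cap A=\emptyset$. The derivative of $\int_0^{t_x}b\circ\phi_{-t}\,dt$ along $g$ is $b-b\circ\phi_{-t_x}$, which equals $b$ on $A$. A finite sum of such functions gives a smooth $\Theta$ with $\nabla\Theta^\top g>0$ on an open set $G\supset A$ with $0\notin G$.

Let $\psi$ be the local flow of $g/(\nabla\Theta^\top g)$ in $G$. Choose $\tau>0$ such that its trajectories from $A$ exist for $|t|\le4\tau$. Put $c_j=c_0+j\tau$, with $c_0<\min_A\Theta$ and $c_J\ge\max_A\Theta$. We arrange inductively that $V\in\mathcal V_0$ decreases strictly along $g$ on the compact set
$$
A_j\triangleq\big(A\cap\{\Theta\le c_j\}\big)\setminus(E_1\cup\dots\cup E_j).
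$$
Since $A_0$ is empty, we can start with $V=\|x\|^2$.

Suppose this holds for $j$. Let $S$ be the hypersurface of points of $G\cap\{\Theta=c_j\}$ whose $\psi$-trajectories exist on $[-\tau,3\tau]$. The flow gives coordinates $(y,t)\in S\times(-\tau,3\tau)$ in which $\Theta=c_j+t$ and $g$ is a positive multiple of $\partial_t$. There is a compact $S_1\subset S$ with
$$
A\cap\{c_j\le\Theta\le c_{j+1}\}\subset S_1\times[0,\tau].
$$
We make three changes to $V$, each compactly supported in this coordinate box.

*Step 1: isolate the exceptional orbits.* By density of Morse functions [21], a $C^1$-small change makes the critical points of $V(\cdot,0)$ in $S_1$ nondegenerate, and hence finite in number. A sufficiently small change preserves both $V\in\mathcal V_0$ and the decrease on $A_j$. Let $\Gamma_{j+1}$ be the union of the arcs $\{y\}\times[0,\tau]$ over these critical points. Once $E_{j+1}$ is chosen, the set
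$$
S_2\triangleq\{y\in S_1\mid \{y\}\times[0,\tau]\not\subset E_{j+1}\}
$$
is compact and contains no critical point of $V(\cdot,0)$.

*Step 2: obtain decrease in a thin layer.* Choose $a\in C_c^\infty(S,[0,1])$ equal to $1$ on $S_2$, with $D_yV(\cdot,0)\ne0$ on its support. Choose $\varphi\in C_c^\infty((-1,1))$ with $\varphi'\ge0$ on $(-1,0]$ and $\varphi'(0)=1$. Fix $L>0$ larger than $\partial_tV(\cdot,0)$ on $S_2$, and set
$$
V'(y,t)\triangleq V(y,t)-L\delta\,a(y)\varphi(t/\delta).
$$
On the support of the change, $D_yV'(y,t)=D_yV(y,0)+O(\delta)$. For small $\delta$, therefore, no critical point is created. Moreover, $\partial_tV'\le\partial_tV$ for $t\le0$, so the decrease on $A_j$ is preserved. Finally, $\partial_tV'<0$ on $S_2\times\{0\}$, and hence on $S_2\times[0,\delta']$ for some $\delta'>0$.

*Step 3: stretch the layer.* Let $b(t)\ge0$ be smooth and positive exactly on $(0,2\tau)$. Let $\Psi$ be the flow of $-a(y)b(t)\partial_t$ at a large time. This diffeomorphism preserves $y$, is increasing in $t$, and is the identity for $t\le0$. It maps $S_2\times[0,\tau]$ into $S_2\times[0,\delta']$.

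The function $V'\circ\Psi$ thus belongs to $\mathcal V_0$. It decreases strictly on $A_j$ and on $S_2\times[0,\tau]$, which together contain $A_{j+1}$. ∎

**Proposition 1.** *Let $(s,p)$ be subcritical, let $g$ be smooth and compactly supported, and let $\rho_0\in C_c^\infty(\mathbb R^n\setminus\{0\},[0,1])$. If $\operatorname{supp}\rho_0$ contains no full orbit of $g$, then $\rho_0g$ lies in the closure of $\mathcal G$ in $W^{s,p}(\Omega,\mathbb R^n)$.*

*Proof.* Apply Lemma 2 with $A=\operatorname{supp}\rho_0$. In round $j$, use Lemma 1 to choose a cutoff $\chi_j$ for $\Gamma_j$ with $\|\chi_j\rho_{j-1}g\|_{s,p}\le\varepsilon/J$. Put $\rho_j=(1-\chi_j)\rho_{j-1}$, and let $E_j$ be the interior of $\{\chi_j=1\}$.

By (6), $\rho_J\nabla V^\top g\le0$ everywhere. Hence
$$
\hat f\triangleq\rho_Jg-\eta\nabla V \tag{7}
$$
satisfies $\nabla V^\top\hat f\le-\eta\|\nabla V\|^2$. By (2), it belongs to $\mathcal G$ for every $\eta>0$. For small $\eta$, its distance from $\rho_0g$ in $W^{s,p}(\Omega)$ is at most $2\varepsilon$. ∎

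### B. Intercepting the Recurrent Orbits

In this subsection, $f$ is smooth and compactly supported, $A$ is a compact set without zeros of $f$, and $\Lambda$ is the compact set formed by the full orbits in $A$. The next lemma is proved in Appendix A.

**Lemma 3.** *There are finitely many disjoint flow boxes $\overline B_2\times[-\ell,\ell]$, with $f=\partial_t$ in each, such that the orbit of every point of $A$ meets the union $\Sigma$ of the discs $B_1\times\{0\}$ at a time in $[-1,1]$.*

Distances and areas on $\Sigma$ are measured in these coordinates, separately on each disc. A small part of $\Sigma$ already intercepts all of $\Lambda$.

**Lemma 4.** *If $A$ contains only countably many periodic orbits, then there are compact sets $O\subset\Sigma$ of arbitrarily small area that meet every orbit in $\Lambda$.*

*Proof.* Cover $\Sigma$ by finitely many relatively open discs of radius $r$, with total area bounded independently of $r$. Select each disc independently with probability $\theta$, and let $O_1$ be the union of the selected discs. Let $O_2$ be the relatively closed set of points of $\Lambda\cap\Sigma$ whose orbits miss $O_1$. Then $O_1\cup O_2$ meets every orbit in $\Lambda$.

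A nonperiodic orbit in $\Lambda$ meets $\Sigma$ in infinitely many points. The probability that it misses $O_1$ therefore tends to zero as $r\to0$. The periodic points of $\Lambda\cap\Sigma$ are countable. By dominated convergence, the expected area of $O_1\cup O_2$ is at most $C\theta+o(1)$.

Consequently, some open subset of $\Sigma$ with arbitrarily small area meets every orbit in $\Lambda$. Exhaust it by increasing, relatively compact open subsets. The orbits through these subsets form an increasing open cover of $\Lambda$, so one subset suffices. Let $O$ be its closure. ∎

Stopping the flow on a piece of hypersurface is too expensive in most of our norms. We therefore squeeze the intercepted orbits toward finitely many points.

**Lemma 5.** *Let $(s,p)$ be subcritical. There is a constant $C$ with the following property. For small $r$ and every $r$-separated set $Y\subset\Sigma$, there are a finite set $Z$ and a neighborhood $U_0$ of $Z$ such that, for every neighborhood $U$ of $Z$, some smooth compactly supported field $w$ satisfies:*

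1. *$w=0$ on $U_0$, and $\|w\|_{s,p}^p\le C\,|Y|\,r^{d-(s-1)p}$;*
2. *every full orbit of $f+w$ stays within distance $Cr$, at equal times, of a full orbit of $f$, and it meets $U$ if that orbit of $f$ meets one of the discs $B_r(y)$, $y\in Y$.*

*Proof.* Color $Y$ with a number of colors depending only on $n$, so that points of one color on one disc are more than $4r$ apart. Assign to the colors disjoint subintervals of $(-\ell,\ell)$ of a common length $6\ell'$. Above each $y\in Y$, place a center at the midpoint of the interval for its color. Let $Z$ be the set of centers.

In coordinates translated to the respective centers, the cylinders $\overline B_{2r}\times[-2\ell',2\ell']$ are disjoint. Let $U_0$ be the union of their middle parts $B_{2r}\times(-\ell',\ell')$.

For $m\ge0$, put $r_m=2^{-m}r$ and
$$
I_m=\Big(\ell'+\frac{\ell'}{m+2},\ \ell'+\frac{\ell'}{m+1}\Big).
$$
By rescaling a fixed bump, choose smooth odd functions $a_m$ supported in $I_m\cup(-I_m)$, nonnegative on $I_m$, with $\int_{I_m}a_m=\log2$. Each derivative of $a_m$ is bounded by a polynomial in $m$. In every cylinder, define
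$$
w_m(y,t)\triangleq\big(a_m(t)\beta(y/r_m)\,y,\ 0\big),\qquad w\triangleq\sum_{m<M}w_m.
$$

During $-I_m$, the flow contracts the disc of radius $r_m$ by a factor of two. A trajectory entering the cylinder within radius $r$ therefore crosses $t=0$ within radius $r_M$. It meets $U$ if $M$ is large.

Since $w$ is odd in $t$, each solution $y(t)$ is even. Every trajectory thus leaves the cylinder at the same point and time as under $f$. Replacing each crossing by the straight one proves the second claim.

For every integer $k\ge0$, differentiation gives
$$
\|w_m\|_{k,p}\le C(m+1)^C\,(|Y|r_m^d)^{1/p}\,r_m^{1-k}.
$$
By (S2), the same bound holds with $s$ in place of $k$. Since $d/p+1-s\ge1$, these bounds are summable in $m$. This proves the first claim with a constant independent of $M$. ∎

### C. Proof of Theorem 2

We may assume that $f$ is smooth and compactly supported. In case (a), fix any compact neighborhood $K$ of $\overline\Omega$. By (S1) and the Kupka–Smale theorem, we may then also assume that $K$ contains finitely many zeros and countably many periodic orbits.

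Fix $\varepsilon>0$. By Lemma 1, choose a cutoff $\chi$ for the origin and the zeros in $K$, with $\|\chi f\|_{s,p}\le\varepsilon$. Let $\zeta$ be a cutoff for $\overline\Omega$ supported in the interior of $K$, and put $\rho=\zeta(1-\chi)$. Let $A\subset K$ be a compact neighborhood of $\operatorname{supp}\rho$ without zeros of $f$. Take $\Lambda$ and $\Sigma$ as above.

We claim that there are arbitrarily small $r$ and $r$-separated sets $Y\subset\Sigma$ such that $|Y|r^{d-(s-1)p}$ is arbitrarily small and every orbit in $\Lambda$ meets a disc $B_r(y)$, $y\in Y$.

- If $s<1$, take a maximal $r$-separated subset of $\Sigma$. Then $|Y|\le Cr^{-d}$.
- If $s=1$, take a maximal $r$-separated subset of the set $O$ from Lemma 4. Then $|Y|r^d$ is at most a constant times the area of the $r$-neighborhood of $O$, which tends to the area of $O$.
- If $s>1$, take a maximal $r$-separated subset of $\mathcal M\cap\Sigma$. The closure of each orbit in $\Lambda$ contains a minimal set, so the orbit meets one of the open discs. By invariance, $\mathcal M$ contains at least $c|Y|/r$ points that are $cr$-separated. Hence $|Y|\le Cr^{1-\alpha}$ for some $\alpha<n-(s-1)p$.

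This proves the claim. Choose $r$ and $Y$ so that every field $w$ from Lemma 5 satisfies $\|\rho w\|_{s,p}\le\varepsilon$, and so that the $Cr$-neighborhood of $\operatorname{supp}\rho$ lies in $A$.

By Lemma 1, choose a cutoff $\chi'$ for $Z$, supported in $U_0$, with $\|\chi'\rho f\|_{s,p}\le\varepsilon$. Let $U$ be the interior of $\{\chi'=1\}$, take the corresponding $w$, and set
$$
g=f+w,\qquad \rho_0=\rho(1-\chi').
$$

Suppose that a full orbit of $g$ lies in $\operatorname{supp}\rho_0$. The accompanying orbit of $f$ lies in $A$, hence in $\Lambda$, and so it meets one of the discs. The orbit of $g$ then meets $U$, which is disjoint from $\operatorname{supp}\rho_0$. This is a contradiction.

Proposition 1 now shows that $\rho_0g$ lies in the closure of $\mathcal G$. Since $\chi'w=0$, on $\Omega$ we have
$$
\rho_0g-f=-\chi f-\chi'\rho f+\rho w.
$$
The right-hand side has norm at most $3\varepsilon$, which proves the theorem. ∎

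## V. Obstructions to Approximation

### A. Traps

A model trajectory that escapes from a trap must cross a whole family of hypersurfaces in the wrong direction. The relevant Sobolev embedding is therefore the one in dimension $n-1$.

**Theorem 3.** *Let $\mathcal N$ be a trap of a continuous field $f$. There is $\varepsilon>0$ such that a model $\hat f$ satisfies $\widehat{\mathcal R}\cap\mathcal N=\emptyset$ under either of the following conditions:*

*(a) $(s,p)$ is supercritical and $\|\hat f-f\|_{W^{s,p}(\Omega)}<\varepsilon$;*

*(b) $\hat f-f$ is $L$-Lipschitz on $\Omega$ for some $L\ge1$, and $\|\hat f-f\|_{L^p(\Omega)}<\varepsilon L^{-(n-1)/p}$.*

*Proof.* For some $t_0>0$, the sets $\mathcal N_t=\{x\mid\operatorname{dist}(x,\mathcal N)\le t\}$, $0\le t\le t_0$, are traps. We may assume that the inward normal component of $f$ on their boundaries is at least some $b>0$.

Suppose that a model trajectory from $\mathcal N$ converges to the origin. It leaves every $\mathcal N_t$, so $h=\hat f-f$ satisfies
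$$
\max_{\partial\mathcal N_t}\|h\|\ge b\qquad(0\le t\le t_0). \tag{8}
$$

For supercritical $(s,p)$ and continuous compactly supported $F$, we have
$$
\Big(\int_{\mathbb R}\sup_{y\in\mathbb R^d}\|F(y,t)\|^p\,dt\Big)^{1/p}\le C\|F\|_{s,p}. \tag{9}
$$
Indeed, if $sp>d$, then (5) bounds the left-hand side for the $j$th Littlewood–Paley piece by $C2^{j(d/p-s)}\|F\|_{s,p}$, which is summable. If $p=1$ and $s=d$, use $\sup_y\|F\|\le\int\|\partial_{y_1}\cdots\partial_{y_d}F\|\,dy$ for almost every $t$.

Apply (9) in finitely many charts that flatten the hypersurfaces $\partial\mathcal N_t$, using a partition of unity. With (8), this gives $bt_0^{1/p}\le C\|h\|_{W^{s,p}(\Omega)}$, which proves (a).

If $h$ is $L$-Lipschitz, then (8) gives $\|h\|\ge b/2$ on a part of each $\partial\mathcal N_t$ of area at least $cL^{-d}$. Integration in $t$ proves (b). ∎

### B. Horseshoes

For $s>1$ there is a second obstruction, which survives even when the norm gives no pointwise control. Recall that a compact invariant set is *locally maximal* if it contains every full orbit that stays in some neighborhood of it.

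**Theorem 4.** *Let $n\ge3$, $s>1$ and $\max\{1,n-(s-1)p\}<\alpha<n$. In any open ball there is a compact set $\Lambda$ of box dimension $\alpha$ that is a locally maximal invariant set, without equilibria, of a smooth field $f$ with the following property. For every bounded open $\Omega\supset\Lambda$, each model sufficiently close to $f$ in $W^{s,p}(\Omega)$ has a nonempty compact invariant set in $\Omega$.*

Taking $\Omega$ to be a small neighborhood of $\Lambda$ away from the origin shows that the dimension bound in Theorem 2(b) cannot be raised.

The main estimate says that a small Sobolev perturbation acts like a small Lipschitz perturbation outside a thin set of trajectories. It is proved in Appendix B.

**Lemma 6.** *Let $s>1$, $\kappa>\max\{0,d-(s-1)p\}$ and $\delta>0$. If $h\in C_c^\infty(\mathbb R^n,\mathbb R^n)$ has sufficiently small norm $\|h\|_{s,p}$, then there are balls in $\mathbb R^d$, with diameters $r_j$ satisfying $\sum_jr_j^\kappa\le\delta$, outside which the following holds. The trajectory of $\partial_t+h$ from $(y,0)$ reaches a point $(y+\xi(y),1)$ at a time in $[1/2,2]$, staying within distance $\delta$ of $\{y\}\times[0,1]$. The map $\xi$ is bounded by $\delta$ and is $\delta$-Lipschitz.*

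*Proof of Theorem 4.* We use the maximum norm $|\cdot|$ on $\mathbb R^d$. Lemma 6 also holds for this norm.

*Step 1: the horseshoe.* Put $a=d/(\alpha-1)>1$. For a large integer $q$, let $N=q^{d-1}$, $\lambda=N^a$, $\mu=q^a$, and
$$
\kappa\triangleq\log(N/2)\Big(\frac1{\log(2\lambda)}+\frac1{\log(2\mu)}\Big).
$$
Since $\kappa\to\alpha-1$ as $q\to\infty$, we can fix $q$ such that $\lambda\ge8N$, $\mu\ge8q$ and $\kappa>\max\{0,d-(s-1)p\}$.

Choose $N$ points $b_i\in[-\frac12,\frac12]$ that are $1/N$-separated, and $N$ points $c_i\in[-\frac12,\frac12]^{d-1}$ that are $1/q$-separated. Writing $y=(u,v)\in\mathbb R\times\mathbb R^{d-1}$, define
$$
P(u,v)=\big(\lambda(u-b_i),\ c_i+v/\mu\big)\quad\text{on }R_i=\{|u-b_i|\le2/\lambda,\ |v|\le2\}.
$$
The boxes are disjoint, their images are disjoint, and $P$ preserves orientation. Since $d\ge2$, the disc theorem [21, Ch. 8] extends $P$ to the end map of a compactly supported isotopy of $\mathbb R^d$.

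Suspend this isotopy in a solid torus inside the given ball. This gives a smooth field $f$ with return map $P$ and return time one. The maximal invariant set $\Lambda_0$ of $P$ in $\bigcup_iR_i$ lies in the interior of that union. It is a product of self-similar Cantor sets of dimensions $1/a$ and $(d-1)/a$. Its suspension $\Lambda$ is therefore locally maximal and has dimension $\alpha$.

*Step 2: the perturbed return map.* It suffices to find, for smooth $\hat f$ close to $f$, a full orbit in a fixed compact subset of $\Omega$. The general case follows by shrinking $\Omega$, mollifying $\hat f$, and taking a limit of orbits.

Pull $\hat f-f$ back to the flow coordinates $(y,t)$ of $f$, and multiply it by a fixed cutoff for $\Lambda_0\times[0,1]$ supported over $\Omega$. The resulting field $h$ satisfies $\|h\|_{s,p}\le C\|\hat f-f\|_{W^{s,p}(\Omega)}$. Apply Lemma 6 with a small $\delta<\min\{1/\lambda,4/N^2\}$. Extend $\xi=(\xi^u,\xi^v)$ componentwise to $\mathbb R^d$ with the same bounds.

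For a symbol sequence $(i_k)\in\{1,\dots,N\}^{\mathbb Z}$, consider the equations for $y_k=(u_k,v_k)$:
$$
u_k=b_{i_k}+u_{k+1}/\lambda-\xi^u(y_k),\qquad
v_{k+1}=c_{i_k}+\big(v_k+\xi^v(y_k)\big)/\mu. \tag{10}
$$
They define a $\frac12$-contraction of the unit ball of $\ell^\infty(\mathbb Z,\mathbb R^d)$. The unique solution satisfies $y_k+\xi(y_k)\in R_{i_k}$ and $y_{k+1}=P(y_k+\xi(y_k))$. It is within $2\delta$ of the solution for $\xi=0$, which lies in $\Lambda_0$.

Suppose that no $y_k$ lies in an exceptional ball. For small $\delta$, the trajectories given by Lemma 6 stay where the cutoff equals one, and they join into the required full orbit of $\hat f$. It remains to choose the symbols so that this happens.

*Step 3: each ball forbids one word.* By (10), $|u_k-b_{i_k}|\le1/(4N)$ and $|v_k-c_{i_{k-1}}|\le1/(4q)$. Consider two solutions.

If their distance at index $k$ is less than $1/(2N)$, they share the symbol $i_k$, and their distance at $k+1$ is at most $2\lambda$ times as large. If it is less than $1/(2q)$, they share $i_{k-1}$, and their distance at $k-1$ is at most $2\mu$ times as large.

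Hence all sequences with $y_0$ in the $j$th exceptional ball share a word of length
$$
L_j=\Big\lfloor\frac{\log(1/r_j)}{\log(2\lambda)}\Big\rfloor+\Big\lfloor\frac{\log(1/r_j)}{\log(2\mu)}\Big\rfloor .
$$
These lengths satisfy
$$
\sum_j(2/N)^{L_j}\le(N/2)^2\sum_jr_j^\kappa<1. \tag{11}
$$

*Step 4: avoid all these words.* Let $W_m$ count the words of length $m$ that contain no forbidden word, with $W_0=1$. We show by induction that $W_{m+1}\ge(N/2)W_m$. An extension of an allowed word can fail only by ending in a forbidden word. The induction hypothesis and (11) therefore give
$$
W_{m+1}\ge NW_m-\sum_{L_j\le m+1}W_{m+1-L_j}
\ge W_m\Big(N-\sum_j(2/N)^{L_j-1}\Big)\ge\frac N2W_m.
$$
Allowed words of every length exist, so compactness yields a bi-infinite sequence without forbidden words. The solution of (10) commutes with the shift. For this sequence, no $y_k$ lies in an exceptional ball. ∎

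### C. Proof of Theorem 1

Let $f$ be the negative gradient of a Morse function with local minima at the origin and at another point of $\Omega$. It has a trap contained in $\Omega$, and its minimal sets are its critical points.

If $(s,p)$ is subcritical, Theorem 2 approximates $f$ by globally stable fields, so the norm is not sound. If $(s,p)$ is supercritical, Theorem 3 shows that the norm is sound. It also shows that $f$ is not a limit of models with $\widehat{\mathcal R}\supset\Omega$.

For subcritical pairs with $s\le1$, density is Theorem 2(a). A subcritical pair with $s>1$ requires $n\ge3$. In that case, Theorem 4 applied in a ball inside $\Omega\setminus\{0\}$ rules out density. ∎

## VI. Consequences for Learning

Take $\Omega$ as the data domain. With a finite observation horizon $T$, the objective of [1] is
$$
\int_{\Omega\cap\{\widehat V<1\}}\int_0^{\bar T(x)}\|\pi(t,x)-\hat\pi(t,x)\|\,dt\,dx+w_{es}\mathcal L_{es}+w_{en}\mathcal L_{en}. \tag{12}
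$$
Here $\bar T(x)$ is the smallest of $T$ and the exit times of the two trajectories from $\Omega$. The regularizers penalize true trajectories that leave or enter $\{\widehat V<1\}$ while in $\Omega$. The idealized loss in [1] has no cap $T$, but every finite data set imposes one.

**Corollary 1.** *Let $n\ge2$, let $f$ be any compactly supported $C^1$ field, and let $T,\varepsilon>0$ be finite. There is $\hat f\in\mathcal G$ such that*
$$
\sup_{0\le t\le T}\|\pi(t,x)-\hat\pi(t,x)\|\le\varepsilon
$$
*for all $x\in\Omega$ outside a set of volume at most $\varepsilon$. Consequently, (12) has infimum zero over models (3) whose certified ROA contains $\overline\Omega$.*

*Proof.* Let $K$ be a closed ball whose interior contains all points within distance $T(\sup\|f\|+1)$ of $\overline\Omega$. By Grönwall's inequality and the Kupka–Smale theorem, we may assume that $f$ is smooth, with finitely many zeros and countably many periodic orbits in $K$.

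For compact $E$, let $\nu(E)$ be the volume of $\Omega\cap\pi([-T,0]\times E)$. This set function is subadditive and continuous along decreasing sequences of compact sets. It vanishes on points and orbit arcs. On a fixed cross-section, it is at most a constant times area.

Choose $\rho=\zeta(1-\chi)$, $A$ and $\Sigma$ as in Section IV-C, now with $\nu(\operatorname{supp}\chi)$ small and with $\zeta=1$ on all trajectories of length $T$ from $\Omega$. Take $O$ from Lemma 4 and a cutoff $\chi'$ for $O$ such that $\nu(\operatorname{supp}\chi')$ is small. The support of $\rho_0=\rho(1-\chi')$ then contains no full orbit of $f$.

Repeat the proof of Proposition 1 with $g=f$, this time choosing the cutoffs so that $\sum_j\nu(\operatorname{supp}\chi_j)$ is small. Outside a set of initial states of volume at most $\varepsilon$, the trajectories of $f$ and $\rho_Jf$ coincide on $[0,T]$. Taking $\eta$ small in (7) proves the first claim.

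Represent $\hat f$ by (4). Both regularizers vanish because $\widehat V<1$ on $\Omega$. The first term of (12) is at most $T\varepsilon(\operatorname{vol}\Omega+\operatorname{diam}\Omega)$. ∎

*Remark 1.* If the network classes are dense in the sense assumed in [1], the proof of [1, Corollary 1] approximates these models and their Lyapunov functions uniformly on compact sets. The infimum is then zero over the network models as well. We make no claim about which models a particular optimizer finds.

*Remark 2.* Theorem 3(b) shows how a Lipschitz constraint protects an $L^p$ fit of the vector field, and its exponent is optimal. On $\Omega=B_3$, write $x=(x_1,y)$ and take
$$
f=(\phi(x_1),-y),\qquad \phi(x_1)=-x_1(x_1-1)(x_1-2).
$$
This field has a competing sink at $(2,0)$. The model
$$
\hat f=f-\big(\beta(Ly)(\phi(x_1)+x_1),\,0\big)
$$
is globally asymptotically stable, because its solutions are bounded and eventually obey $\dot x=-x$. On $\Omega$, the difference $\hat f-f$ is $CL$-Lipschitz and has $L^p$ norm at most $CL^{-(n-1)/p}$.

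## VII. Conclusion and Perspectives

We determined the Sobolev norms in which globally stable fields are dense, and those in which an accurate model must respect competing trapping regions. Between these ranges, low-dimensional recurrence can be hidden, whereas sufficiently thick horseshoes cannot. Without a stronger norm or a regularity bound, a small integral error does not validate a learned ROA.

Several questions remain. We have not settled the endpoint dimension $n-(s-1)p$ for $s>1$. Our approximants have no uniform decay rate, and we have not estimated the network size needed to represent them. It is also open whether standard training has an implicit bias that avoids such models.

## Appendix

### A. Proof of Lemma 3

Cover $A$ by finitely many sets $S\times(-\tau,\tau)$ in flow coordinates, where $\tau\le1/2$ and $S$ is a compact disc inside a larger transversal. We treat these sets in turn, maintaining a finite family of disjoint compact transversal discs.

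For $y\in S$, the arc $\{y\}\times(-\tau,\tau)$ meets the discs already chosen in finitely many points. Hence, at some height, a small closed disc centered at $y$ misses them. Choose finitely many such discs whose concentric open halves cover $S$ under projection. Perturb their heights to be distinct, and add them to the family.

At the end, every point of $A$ is within time one of an open half-size disc. Rescale each disc to $\overline B_2$. The discs are compact, disjoint and transversal, so their flow boxes are embedded and disjoint for small $\ell$. ∎

### B. Proof of Lemma 6

With the decomposition from (S3), put
$$
m_j(x)\triangleq\max_{\|z-x\|\le2^{-j}}\big(2^j\|h_j(z)\|+\|Dh_j(z)\|\big),\qquad m\triangleq\sum_jm_j.
$$
Then
$$
\|h\|\le\sum_j2^{-j}m_j,\qquad \|h(x)-h(x')\|\le\big(m(x)+m(x')\big)\|x-x'\|. \tag{13}
$$
For the second inequality, estimate the increment of $h_j$ by its derivative if $\|x-x'\|\le2^{-j}$, and by its size otherwise. From (5),
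$$
\sum_{Q\in\mathcal Q_j}\sup_Qm_j^p\le C2^{j(n-(s-1)p)}\|h\|_{s,p}^p. \tag{14}
$$

*Stopping the trajectories.* Choose $\theta>0$ with $d-(s-1)p+\theta p<\kappa$. Put $\gamma=\min\{1/100,\delta/5\}$ and $\gamma_j=\gamma(1-2^{-\theta})2^{-j\theta}$, so that $\sum_j\gamma_j=\gamma$.

Let $X(y,t)$ be the trajectory of $\partial_t+h$ from $(y,0)$. Call $y$ *bad* if, for some $j$ and some $t\in[0,2]$,
$$
2^{-j}m_j(X(y,t))+\int_0^tm_j(X(y,\sigma))\,d\sigma\ge\gamma_j. \tag{15}
$$
Because $h$ is smooth and compactly supported, $\sup m_j$ decays faster than every power of $2^{-j}$. Only finitely many indices can therefore occur in (15). A bad point has a first such time $\tau(y)$, and we assign it an index $j(y)$ for which (15) holds at that time. For all other points, set $\tau(y)=2$.

For $t<\tau(y)$, we have $\|h(X(y,t))\|\le\gamma$. Hence, for $t\le\tau(y)$,
$$
\|X(y,t)-(y,t)\|\le\gamma t,\qquad \int_0^{t}m(X(y,\sigma))\,d\sigma\le\gamma. \tag{16}
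$$

*A Lipschitz estimate.* Let $t\le\tau(y)$, $t'\le\tau(y')$ and $t\le t'$. Set
$$
z(\sigma)=X(y,\sigma)-X(y',\sigma+t'-t),\qquad 0\le\sigma\le t.
$$
By (13), (16) and Grönwall's inequality, $\|z(t)-z(0)\|\le(e^{2\gamma}-1)\|z(0)\|$. By (16), $z(0)$ differs from $(y-y',t-t')$ by at most $\gamma|t-t'|$. It follows that
$$
X-\mathrm{id}\ \text{ is $4\gamma$-Lipschitz on }\ \{(y,t)\mid0\le t\le\tau(y)\}. \tag{17}
$$

*Counting the bad points.* Let $Y_j$ be a finite $2^{-j}$-separated set of bad points with index $j$. For $y\in Y_j$, let $\nu_y$ be the occupation measure of $X(y,\cdot)$ on $[0,\tau(y)]$, plus a point mass of weight $2^{-j}$ at its endpoint. Its total mass is at most $3$, and $\int m_j\,d\nu_y\ge\gamma_j$ by (15). Hölder's inequality gives $\int m_j^p\,d\nu_y\ge3^{1-p}\gamma_j^p$.

By (17), the preimage of a cube $Q\in\mathcal Q_j$ in the stopped set has diameter at most $C2^{-j}$. It thus involves boundedly many points of $Y_j$, each for a time at most $C2^{-j}$. Hence $\sum_{y\in Y_j}\nu_y(Q)\le C2^{-j}$. Together with (14), this gives
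$$
|Y_j|\le C\,2^{j(d-(s-1)p+\theta p)}\|h\|_{s,p}^p,
$$
where $C$ does not depend on $j$ or $h$.

Take each $Y_j$ maximal. The balls of radius $2^{-j}$ around its points, over all $j$, cover the bad set. By the choice of $\theta$, the sum of the $\kappa$th powers of their diameters is at most $C\|h\|_{s,p}^p$. This is at most $\delta$ when $\|h\|_{s,p}$ is small.

*The remaining points.* If $y$ is not bad, the last coordinate of $X(y,\cdot)$ increases at a speed in $[1-\gamma,1+\gamma]$. It equals one at a unique time $t(y)\in[1/2,2]$, which defines $\xi(y)$. The bounds on $\xi$ and on the trajectory follow from (16).

For two such points, let $\Delta$ be the norm of $\big(\xi(y)-\xi(y'),\,t(y)-t(y')\big)$. By (17), $\Delta\le4\gamma(\|y-y'\|+\Delta)$. Therefore $\Delta\le5\gamma\|y-y'\|\le\delta\|y-y'\|$. ∎
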